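# GPI in the Bootstrap Target: Convergence or Universality for Tabular Successor Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successor feature (SF) methods keep one predictor per task and combine the predictors by Generalized Policy Improvement (GPI), both when acting and when forming bootstrap targets. Shrirao, Priyadarshi and Diddigi recently proposed differentiating through these targets, and proved convergence to stationary points for bounded runs whose limit set contains no ties. We determine exactly when their randomized-task algorithm is guaranteed to learn the optimal values with lookup tables. Let $\eta\in[0,1]$ weight the gradient through the target, so that $\eta=0$ is the semi-gradient method and $\eta=1$ the full-gradient method. The algorithm converges to the optimal values on every instance if and only if $\eta=0$ and the discount factor is at most $1/2$. In every other case it is dynamically universal. For any Lipschitz differential equation on a cube there is a deterministic environment, with at most three tasks, in which the algorithm started from zero follows an approximate orbit of that equation forever, with probability close to one. On the same event, GPI persistently selects a suboptimal action in every task. For small discount factors, the full gradient therefore destroys a convergence guarantee that the semi-gradient method has.

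## I. Introduction

An agent that faces many reward functions in one environment should not have to solve each from scratch. Successor features [2], [3] let it evaluate every stored policy under every reward, and GPI turns these evaluations into a policy at least as good as each stored one. That guarantee presupposes accurate SFs. In practice the SFs are learned, and the learning rule itself uses GPI to choose the next action in its target. The predictors of different tasks thus form a feedback loop.

Failures of such methods are usually attributed to semi-gradient updates combined with function approximation. Acting on this diagnosis, Shrirao, Priyadarshi and Diddigi [1] introduced the full-gradient algorithm FG-SFRQL. They showed that bounded iterates approach a compact, connected, internally chain transitive set. If that set contains no ties, and a condition on critical values holds, it consists of stationary points of a Bellman objective. Their analysis leaves open whether the tie-free hypothesis can be removed and whether the limit gives good policies.

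We show that both answers are negative with no function approximation and no double-sampling bias. The cause is the GPI loop. When a task's own predictor is too pessimistic, its decisions are dictated by the predictors of other tasks. We construct environments in which this pessimism sustains itself. The tasks then act on one another like logic gates, and can be wired to integrate a differential equation.

The paper makes three contributions.

1. We prove that the tabular algorithm can simulate any Lipschitz differential equation whenever $\eta>0$ or $\gamma>1/2$. The result concerns the stochastic iterates, holds for all time, and allows zero or any sufficiently small initialization.
2. We prove convergence to the optimal values in the remaining case, $\eta=0$ and $\gamma\le1/2$, which completes the dichotomy.
3. We give a six-state example with uniform sampling in which the objective of [1] has a tie-free strict local minimum whose GPI policy is suboptimal in both tasks.

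The instances in the first item are worst cases, with widely separated sampling probabilities. They do not contradict the conditional theorem or the experiments of [1]. We study randomized task sampling, as that theorem does, and make no claim about the sequential schedule.

## II. Related Work

### A. Successor Features and Transfer Learning

SFs generalize Dayan's successor representation [2]. Barreto et al. [3] introduced GPI and used it in the learning target. Reinke and Alameda-Pineda [4] extended the framework to rewards that are nonlinear in the features.

### B. Gradient-Based Optimization and Stability in RL

Baird [5] proposed residual gradients, and their mixtures with semi-gradients, as a cure for divergence. Avrachenkov et al. [6] analyzed a full-gradient version of DQN. For one task with a lookup table, Lee and Yang [7] show that the optimal value function is the only stationary point of the squared Bellman residual. Proposition 1 shows that this fails once two tasks are coupled by GPI. Gopalan and Thoppe [8] found suboptimal attractors for linear DQN, which require function approximation.

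Tabular policy iteration can oscillate when evaluation and improvement run asynchronously, as Williams and Baird showed [9]. Our semi-gradient construction borrows their idea that a stale estimate can make a dominated action look best. A threshold at $\gamma=1/2$ occurs for Monte Carlo control [10], and [11], [12] give further counterexamples for Monte Carlo methods with nonuniform updates. These results concern a single task and do not establish universality.

Andrade, Frongillo and Piliouras [13] proved a universality theorem for replicator dynamics in matrix games, which is the model for our type of statement. Our intermediate networks are a variant of the switching networks of Glass and Kauffman [14].

### C. Convergence Analysis of Successor Features

The tabular convergence theorem of [4] treats one task that bootstraps from its own greedy action. Zhang et al. [15] analyze semi-gradient SF learning with neural networks under conditions on initialization and exploration. The closest result is Theorem 1 of [1]. Corollary 1 below shows that, up to projection and approximation, its limit sets can be arbitrary compact connected sets.

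## III. Background

### A. Successor Features

Consider $m$ tasks with common transition kernel $P$, discount factor $\gamma\in(0,1)$ and rewards $r_i=\phi^\top w_i$. The SFs of a policy $\pi$ are $\psi^\pi(s,a)=\mathbb E^\pi[\sum_t\gamma^t\phi_t\mid s,a]$, and its value in task $i$ is $\psi^\pi(s,a)^\top w_i$. The formulation of [1], [4] with a finite feature set is the case of one-hot $\phi$. We write $Q^i_*$ for the optimal action values of task $i$.

### B. Generalized Policy Improvement

Given estimates $\psi_1,\dots,\psi_m$, put $Q^i_j=\psi_j^\top w_i$. The GPI policy of task $i$ is greedy for $\max_jQ^i_j$.

## IV. Algorithmic Setup and Notation

Each $\psi_j$ is a lookup table. We call $Q^i_j$ *coordinate $i$ of table $j$*, and write $Q_j=(Q_j^1,\dots,Q_j^m)$ and $r=(r_1,\dots,r_m)$. The algorithm makes three kinds of *selection*, breaking ties by any fixed rule:

- the *GPI action* of task $i$ is $b_i(s)\in\arg\max_a\max_jQ^i_j(s,a)$;
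- the *prior* of task $i$ is $c_i(s)\in\arg\max_j\max_aQ^i_j(s,a)$;
- the *greedy action* of table $j$ maximizes $Q^j_j(s,\cdot)$.

At iteration $k$ the algorithm draws a task $i\sim\rho$, a pair $(s,a)\sim\mu_i$ and a next state $s'\sim P(\cdot\mid s,a)$. It updates table $i$ with target action $b_i(s')$. If $c_i(s)\ne i$, it also updates table $c_i(s)$, using that table's greedy action at $s'$. An update of table $j$ with target action $b$ is

$$
\begin{gathered}
\Delta=r(s,a,s')+\gamma Q_j(s',b)-Q_j(s,a),\\
Q_j(s,a)\mathrel{+}=\alpha_k\Delta,\qquad Q_j(s',b)\mathrel{-}=\alpha_k\eta\gamma\Delta .
\end{gathered}\tag{1}
$$

Terms involving a terminal $s'$ are omitted. Equation (1) is the SF update multiplied by the weights $w_i$, so nothing is lost by taking $\phi=r$.

For $\eta=1$ this is Algorithm 2 of [1], and for $\eta=0$ it is the semi-gradient counterpart. Algorithm 3 of [1] averages over $N$ next states. Our results hold for every $N$, because averaging does not change the mean update when $\eta=0$ and has no effect under deterministic transitions.

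In a deterministic environment we call a state-action pair an *edge*. Throughout, $t_k=\sum_{l<k}\alpha_l$ and $\|\cdot\|$ is the maximum norm.

## V. A Spurious Minimum of the Full-Gradient Loss

Away from ties, the mean update for $\eta=1$ is a negative multiple of the gradient of the objective of [1]. That objective is the expected sum of the squared SF residuals of the tables being updated. Consider the following environment, in which $v$ has two edges:

$$
s_0\xrightarrow{p}s,\qquad
s\xrightarrow{a}v\xrightarrow{a_1,\,a_2}z,\qquad
s\xrightarrow{b}u_1\xrightarrow{b'}u_2\xrightarrow{b''}z,\qquad
z\xrightarrow{\mathsf Z}z .\tag{2}
$$

The scalar feature is $1$ on $a_1$, $-1$ on $a_2$ and $0$ elsewhere, and $w_1=1$, $w_2=-1$. In both tasks $a$ has optimal value $\gamma$ and $b$ has value $0$.

**Proposition 1.** *For $\gamma=0.95$ and uniform $\rho,\mu_1,\mu_2$, the objective has a tie-free strict local minimum at which the GPI action at $s$ is $b$ in both tasks.*

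*Proof.* Consider the following selections. The prior of each task is the other table at every state. At $s$, the GPI action is $b$ and the greedy action is $a$. At $v$, task $i$ and table $i$ select $a_i$. The contribution of table 1 to the objective is then proportional to the strictly convex quadratic

$$2\sum_{x\ne p}\Delta_x^2+(\gamma\psi_1(a)-\psi_1(p))^2+(\gamma\psi_1(b)-\psi_1(p))^2,$$

where $\Delta_x$ is the residual on edge $x$. Setting the gradient to zero gives

$$(\Delta_a,\Delta_{a_1},\Delta_{a_2},\Delta_b,\Delta_{b'},\Delta_{b''},\Delta_{\mathsf Z})=f\,(1,\gamma,0,-1,-\gamma,-\gamma^2,\gamma^2)$$

with $f=\gamma/(4\gamma^{-2}+2+2\gamma^2+2\gamma^4)$. To three decimals, the minimizer is:

| edge | $p$ | $a$ | $b$ | $a_1$ | $a_2$ | $b'$ | $b''$ | $\mathsf Z$ |
|---|---|---|---|---|---|---|---|---|
| $\psi_1$ | −0.964 | −0.802 | −1.229 | −0.743 | −2.651 | −1.395 | −1.564 | −1.738 |

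By symmetry, $\psi_2$ is $-\psi_1$ with $a_1$ and $a_2$ exchanged. Thus $\psi_2>0>\psi_1$, and every assumed selection is the unique maximizer. The objective therefore equals the quadratic near this point. ∎

The two targets of $p$ pull the values of $a$ and $b$ together, and the gradient achieves this by lowering the value of $z$. Each table becomes pessimistic about its own task and optimistic about the other, which keeps the two targets different.

## VI. Assumptions

**Assumption 1 (Instances).** The state, action and task sets are finite and the rewards are known. Samples are independent across iterations, and $\lambda_i(s,a):=\rho(i)\mu_i(s,a)>0$ for all $i,s,a$.

**Assumption 2 (Step sizes).** The $\alpha_k>0$ are deterministic, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

We assume neither bounded iterates nor the absence of ties. Action sets may depend on the state; Remark 2 removes this convenience.

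## VII. Mean Field

Let $\pi$ list all selections, and let $h^\pi(Q)$ be the expected update per unit step size. This map is affine in $Q$. In it, table $j$ is updated at $(s,a)$ at rate $\lambda_j(s,a)$ with its GPI target. It is also updated at rate $\lambda_i(s,a)$ with its greedy target for each $i\ne j$ such that $c_i(s)=j$.

A *$\sigma$-solution* is an absolutely continuous path $X$ with $\|\dot X-h^{\pi(t)}(X)\|\le\sigma$ almost everywhere, where $\pi(t)$ is measurable and each of its selections is within $\sigma$ of maximal for $X(t)$.

Given $F:\mathbb R^n\to[0,1]^n$, an *$\varepsilon$-orbit from $y^0$* is an absolutely continuous path $y:[0,\infty)\to\mathbb R^n$ with

$$\|y(0)-y^0\|\le\varepsilon,\qquad\|\dot y-(F(y)-y)\|\le\varepsilon\quad\text{a.e.}$$

After rescaling space and time, every Lipschitz vector field on a compact set has the form $F(y)-y$ with $F$ Lipschitz.

## VIII. Main Result

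**Theorem 1 (Convergence or universality).** *Let $\gamma\in(0,1)$ and $\eta\in[0,1]$, and let Assumptions 1 and 2 hold.*

*(i) Suppose $\eta=0$ and $\gamma\le1/2$. On every instance and from every initialization, $Q^i_i\to Q^i_*$ almost surely for all $i$, and the GPI actions are eventually optimal.*

*(ii) Suppose $\eta>0$ or $\gamma>1/2$. Let $m=2$ if $\eta>0$ and $m=3$ otherwise. Let $F:\mathbb R^n\to[0,1]^n$ be Lipschitz, $y^0\in[0,1]^n$ and $\varepsilon>0$. There are a deterministic instance with $m$ tasks, a list of $n$ table entries with values $\hat y_k$ at iteration $k$, and positive constants $\sigma_0,C,\omega,\tau$ with the following property. From any initial tables of norm at most $\sigma_0$, with probability at least $1-C\sum_k\alpha_k^2$:*

- *(a) the iterates are bounded, and some $\varepsilon$-orbit $y$ from $y^0$ satisfies*
$$\|y^0+\hat y_k-y(\omega(t_k-\tau))\|\le\varepsilon\qquad\text{whenever }t_k\ge\tau;$$
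- *(b) for every task $i$, $\liminf_k\|Q_i^i-Q^i_*\|>0$, and at some state the GPI action of task $i$ is suboptimal for an asymptotic fraction at least $1-\varepsilon$ of the time, measured by $t_k$.*

When $\gamma\le1/2$, part (i) applies to the instances of part (ii). On these instances the semi-gradient method succeeds and the full-gradient method fails, the reverse of their roles in Baird's example [5].

**Corollary 1.** *In case (ii), let $\mathcal K\subset(0,1)^n$ be nonempty, compact and connected, and let $\varepsilon>0$. There is an instance on which, with the same initialization and probability guarantee, the limit set of $n$ table entries is within Hausdorff distance $\varepsilon$ of a translate of $\mathcal K$.*

In particular, the iterates need not converge. For $\eta=1$ the limit set of such a run contains ties almost surely. Otherwise the selections would eventually be constant, and the algorithm would be stochastic gradient descent on a fixed strictly convex quadratic.

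The proof uses three lemmas. The first is a standard stochastic approximation argument [16].

**Lemma 1 (Tracking).**
*(a) If the iterates are bounded by a constant, then almost surely there is a path $X$ with $X(t_k)-Q_k\to0$ that is eventually a $\sigma$-solution for every $\sigma>0$.*

*(b) Suppose all $\sigma$-solutions with $\|X(0)\|\le\sigma$, on all time intervals, share a common bound. There is $C$ such that, if $\|Q_0\|\le\sigma$, the following holds with probability at least $1-C\sum\alpha_k^2$. One such solution uses the selections of $Q_k$ on $[t_k,t_{k+1})$ and satisfies $\|X(t_k)-Q_k\|\le\sigma$ for all $k$.*

Here $Q_k$ denotes the collection of all tables at iteration $k$.

A *network* is a finite set of gates. A gate $g$ has a rate $\omega_g>0$, an initial signal $y_g^0\in[0,1]$, two distinct tasks called its *owner* and its *reader*, and a finite nonempty set of *options*. An option $o$ has a bias $\beta_o\in[-1,2]$, an output $\mathrm{out}(o)\in[0,1]$ and at most one input gate. The reader of the input gate must be the owner of $g$. The *score* of $o$ is $\beta_o$ plus the signal of its input, if it has one.

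A *$\delta$-run* is an absolutely continuous family of signals $y_g$ with $|y_g(0)-y_g^0|\le\delta$ and

$$|\dot y_g/\omega_g-(\mathrm{out}(o)-y_g)|\le\delta\quad\text{a.e.},$$

where $o=o(g,t)$ has score within $\delta$ of the best score at $g$. Signals stay in $[-\delta,1+\delta]$.

**Lemma 2 (Networks).**
*(a) For $F,y^0,\varepsilon$ as in Theorem 1, there are $\delta,\omega>0$ and a network on tasks $\{1,2\}$ containing gates $S_1,\dots,S_n$ with initial signals $y^0$, such that in every $\delta$-run $t\mapsto y_S(9+t/\omega)$ is an $\varepsilon$-orbit from $y^0$.*

*(b) For every $\chi>0$ there are $\delta,T_0>0$ and a network on tasks $\{1,2,3\}$ that contains a pulse gate for each owner–reader pair. A pulse gate has rate $1$ and initial signal $0$. In every $\delta$-run and every time interval of length $T_0$, its signal is at least $3/4$ on some unit subinterval, and is at most $1/4$ outside three subintervals of total length at most $\chi T_0$.*

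**Lemma 3 (Realization).** *Assume case (ii). For every network on tasks $\{1,2\}$ and every $\delta>0$, there are a deterministic instance with $m$ tasks, constants $\sigma,t_*>0$ and one table entry $X_g$ per gate, with the following property. The $\sigma$-solutions with $\|X(0)\|\le\sigma$ share a common bound. For each of them, some $\delta$-run satisfies*

$$|y_g^0+X_g(t)-y_g(t-t_*)|\le\delta\qquad(t\ge t_*),$$

*in a suitable fixed unit of time. Each such solution on $[0,\infty)$ also has property (ii)(b) with $\delta$ in place of $\varepsilon$, and its limiting value error exceeds $2\sigma$.*

Lemmas 1 and 2 are proved in Appendix A. Lemma 3 is the main step and is proved in Appendix B.

*Proof of Theorem 1.*

**Reduction for part (i).** For $\eta=0$ and $\alpha_k\le1$, an update averages an entry with its target, so the iterates are bounded by a constant. Take $X$ from Lemma 1(a). Fix a coordinate $i$ and drop the superscript. In this part, $o(1)$ refers to $t\to\infty$. For each pair $x$,

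$$\dot X_j(x)=k_j(x,t)\,(T_j(x,t)-X_j(x))+o(1),$$

where $T_j$ is the mean target. The rate $k_j$ lies between $k_-(x)=\min_l\lambda_l(x)$ and $k_+(x)=\sum_l\lambda_l(x)$. Put $\varsigma=\min_xk_-(x)/k_+(x)>0$, and define

$$
\begin{gathered}
d(x,t)=\gamma\sum_{s'}P(s'\mid x)\Big(\max_aQ_*(s',a)-\max_{j,a}X_j(s',a)\Big),\\
E=\limsup_t\max_x\,(Q_*-X_i)_+(x),\qquad D=\limsup_t\max_{j,x}\,(X_j-X_i)(x).
\end{gathered}
$$

Terminal states contribute zero to $d$. Every target entry at $s'$ is at most $\max_{j,a}X_j(s',a)$. The GPI and greedy targets of table $i$ fall short of this maximum by at most $D+o(1)$. Hence

$$Q_*-T_j\ge d\quad\text{for all }j,\qquad Q_*-T_i\le d+\gamma D+o(1).\tag{3}$$

The first inequality shows that $U=\limsup_t\max_{j,x}(X_j-Q_*)_+$ satisfies $U\le\gamma U$. Thus $U=0$, and $-o(1)\le d\le\gamma E+o(1)$.

**Comparison of the tables.** Variation of constants expresses $X_j(x,t)$, up to $o(1)$, as the integral of $T_j(x,u)$ against the kernel

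$$W_j(u)=k_j(x,u)\exp\Big(-\int_u^tk_j\Big).$$

Its mass tends to $1$. Every $W_j$ dominates $W_0(u)=k_-e^{-k_+(t-u)}$, whose mass tends to $k_-/k_+\ge\varsigma$. By (3), $E\le\gamma E+\gamma D$ and

$$X_j-X_i\le\int(W_i-W_0)\,d\,\mathrm du+\gamma D+o(1)\le(1-\varsigma)\gamma E+\gamma D+o(1).$$

Therefore

$$E\le\frac{\gamma}{1-\gamma}D\le(1-\varsigma)\frac{\gamma^2}{(1-\gamma)^2}E.\tag{4}$$

For $\gamma\le1/2$ the last factor is less than $1$, so $E=0$. Together with $U=0$, this gives $X_i\to Q_*$ and $\max_jX_j\to Q_*$, which proves (i).

**Universality.** Take the network of Lemma 2(a), and reduce $\delta$ below $\varepsilon/2$. Realize the network by Lemma 3, with $\sigma\le\delta$. Lemma 1(b) transfers the conclusions of Lemma 3 to the iterates. This proves (ii). ∎

*Proof of Corollary 1.* Since $\mathcal K$ is connected, some closed polygonal curve $\Gamma$ in the cube has image within Hausdorff distance $\varepsilon/3$ of $\mathcal K$. Use two extra variables whose vector field has an attracting circular orbit, with angle $\vartheta$ and small angular speed. Let the other $n$ variables obey $\dot y=\Gamma(\vartheta)-y$ near that orbit. Along any sufficiently accurate approximate orbit starting on the circle, $\vartheta$ winds forever and $y$ eventually stays within $\varepsilon/3$ of $\Gamma(\vartheta)$. Apply Theorem 1(ii) in dimension $n+2$. ∎

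**Remark 1 (Two repairs).** For $\eta=0$, the proof of (i) gives convergence for every $\gamma<1$ after either of two changes.

- Update all tables on every sample, as in the reacher experiment of [3]. The kernels $W_j$ then coincide, and (4) holds with $\varsigma=1$.
- Let the current task bootstrap from the table that attains the GPI maximum, as in the envelope target of [17]. Then $Q_*-T_i\le\gamma E+o(1)$, so $E\le\gamma E$.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $Q_{k+1}=Q_k+\alpha_k(h^{\pi_k}(Q_k)+M_{k+1})$. The $M_{k+1}$ are martingale differences, bounded whenever $Q_k$ is.

(a) The series $\sum\alpha_kM_{k+1}$ converges almost surely. Put $X(t_k)=Q_k+\sum_{l\ge k}\alpha_lM_{l+1}$ and interpolate linearly. On $[t_k,t_{k+1}]$ we have $\dot X=h^{\pi_k}(Q_k)$, and $X-Q_k\to0$ uniformly there. The claim follows because there are finitely many affine maps $h^\pi$.

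(b) Let $B$ be the common bound, and stop when $\|Q_k\|>B+1$. For any $\sigma'>0$, Doob's inequality shows that the stopped sums $\sum_{l<k}\alpha_lM_{l+1}$ all have norm at most $\sigma'$, except with probability $C\sum\alpha_k^2$. After enlarging $C$, we may also assume that all $\alpha_k\le\sigma'$, since otherwise the claim is vacuous.

Interpolate $X(t_k)=Q_k-\sum_{l<k}\alpha_lM_{l+1}$. For small $\sigma'<\min(\sigma,1)$, this is a $\sigma$-solution up to and including the stopping time. Hence $\|Q_k\|\le B+\sigma'$, and the process never stops. ∎

**Proof of Lemma 2.** A *test* of a gate $g$ against a level $q$ is a gate with two options. One has input $g$, bias $0$ and output $1$. The other has no input, bias $q$ and output $0$. A *negated test* has the outputs exchanged. Auxiliary gates have rate $1$ and initial signal $0$. For $\delta\le1/20$, a gate of rate $1$ whose output is constant for three time units ends within $1/8$ of that output.

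(a) Let $\varrho$ be the reciprocal of a large integer, and let $q$ range over the grid of mesh $\varrho$ in $[0,1]^n$. Use four layers with owners $1,2,1,2$, each read by the other task.

1. For each $q$ and $l$, include a test of $S_l$ against $q_l+\varrho$ and a negated test of $S_l$ against $q_l-\varrho$.
2. Gate $N_q$ has an option with bias $0$ and output $0$ for each of these $2n$ inputs. It also has an option with no input, bias $1/2$ and output $1$.
3. Gate $N'_q$ tests $N_q$ against $1/2$.
4. Gate $S_l$ has rate $\omega=\varrho/72$. For each $q$ it has an option with input $N'_q$, bias $0$ and output $F_l(q)$.

Take $\delta<\min(\varrho/4,1/20)$. In nine time units $y_S$ moves by at most $\varrho/4$. Fix $t\ge9$.

If $\|y_S(t)-q\|\le\varrho/2$, all first-layer gates for $q$ output $0$ throughout $[t-9,t]$. Passing through the three layers, the signal of $N'_q$ exceeds $7/8$ at time $t$. If $\|y_S(t)-q\|\ge2\varrho$, one of these gates outputs $1$ throughout, and the signal of $N'_q$ is below $1/8$.

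A grid point of the first kind always exists, so every $S_l$ selects some $q$ within $2\varrho$ of $y_S(t)$. Thus $\dot y_S=\omega(F(y_S)-y_S+O(\varrho))$ for $t\ge9$, and $y_S(9)=y^0+O(\varrho)$.

(b) Apply (a) to a planar field that rotates at constant angular speed about $(1/2,1/2)$ and is exponentially attracted to the circle of radius $1/4$. Start at $(1/4,1/2)$. Sufficiently accurate approximate orbits stay close to the circle and have nearly constant angular speed.

Test $S_1$ against a level slightly below $3/4$. Once per revolution this test outputs $1$ throughout a short arc, and it outputs $0$ outside a slightly longer arc. Choose the arcs short relative to $\chi$, and $\omega$ so small that delays of a few time units are negligible. Let $T_0$ be two nominal periods. The test has owner $1$ and can be given either other task as reader. One further test against $1/2$ produces each remaining owner–reader pair. ∎

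## Appendix B: Proof of Lemma 3

The instance has two parts. A *circuit* implements the network, provided each task underestimates certain edges that another table values highly. An *anchor* maintains this underestimation forever.

### B.1 Conventions

**Rates.** We specify arbitrary positive rates $\lambda_i(x)$. Normalizing them changes only the unit of time.

**Initial values.** Let $\Psi$ vanish at terminal states. Replacing $r(s,a,s')$ by $r+\gamma\Psi(s')-\Psi(s)$ and $X_j(s,\cdot)$ by $X_j(s,\cdot)-\Psi(s)$ changes no residual and no selection [18]. We may therefore start every table within $\sigma$ of $X_j(s,a)=\Psi(s)$. Unspecified potentials and rewards are zero.

**Constants.** They are chosen in this order: the network and a small $\delta$; then $\theta$, $L$ and $\ell$; then any anchor constants; then a large rate $\kappa$; and finally $\sigma$. The symbol $o(1)$ means a quantity that vanishes uniformly in time as $\kappa\to\infty$. Since $\sigma$ comes last, its effects are absorbed in $o(1)$.

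**Filters.** Suppose $\dot z=k(t)(u(t)-z)+f(t)$ with $k\ge k_0>0$, $u\le\bar u$ and $|f|\le\bar f$. Then

$$z(t)\le\bar u+\bar f/k_0+e^{-k_0t}(z(0)-\bar u)_+ .$$

We use this bound and its mirror image without comment. Applied to $z-u$, it shows that $z$ follows a Lipschitz target $u$ with error $(\mathrm{Lip}(u)+\bar f)/k_0$, after the transient.

### B.2 Clusters

A *cluster* is a set of edges forming a tree with root $e$, in which each $x\ne e$ has a fixed target edge $x^+$ one step closer to $e$. Let $|x|$ be the depth of $x$. Fix a table and a coordinate. Put $\bar Q(e)=0$ and $\bar Q(x)=r(x)+\gamma\bar Q(x^+)$. With $0^0=1$, define

$$u_x=\frac{X(x)-\bar Q(x)}{\gamma^{|x|}},\qquad C=\sum_x(\eta\gamma^2)^{|x|},\qquad Y=\frac1C\sum_x(\eta\gamma^2)^{|x|}u_x .$$

We call $Y$ the *mean* of the cluster.

**Lemma 4.** *Suppose the non-root edges are updated at rates in $[\kappa,R'\kappa]$. Let $f_x$ collect all terms of $\dot X(x)$ that do not come from these updates. Then*

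$$C\dot Y=\sum_x(\eta\gamma)^{|x|}f_x,\qquad |u_x-Y|\le(1-a)^{\lfloor\kappa t\rfloor}\operatorname{osc}u(0)+\frac{A\sup|f|}{\kappa},\tag{5}$$

*where $\operatorname{osc}=\max-\min$, and $a,A>0$ depend only on the tree, $\gamma$ and $R'$.*

*Proof.* The residual of $x\neq e$ is $\gamma^{|x|}(u_{x^+}-u_x)$. Writing $k_x(t)$ for its rate, (1) gives

$$\dot u_x=k_x(u_{x^+}-u_x)+\eta\gamma^2\sum_{x':\,x'^+=x}k_{x'}(u_{x'}-u_x)+\gamma^{-|x|}f_x,$$

with the first term absent at the root. The internal terms cancel in the weighted sum, which gives the identity.

The homogeneous system has stochastic transition matrices. Over a time $1/\kappa$, every entry of the root column is at least some $a>0$, because each vertex reaches the root through jumps of rate at least $\kappa$ and all rates are $O(\kappa)$. The oscillation therefore never increases, and it contracts by $1-a$ on each such interval. Variation of constants gives the inequality. ∎

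### B.3 The Circuit

For each gate $g$, create a state $s_g$ and a *relay state* whose only edge $e_g$ leads to $s_g$. The edges out of $s_g$ are of two kinds.

- **Options.** Each option $o$ is an edge with reward $\gamma^\ell\beta_o$ for the owner and $\mathrm{out}(o)/\gamma$ for the reader. If $o$ has no input, the edge is terminal. If $o$ has input $g'$, the edge begins a private path of $\ell$ edges to the relay state of $g'$.
- **Decoys.** For each task $l$ other than the owner, a *decoy for $l$* leads into the anchor. Its reward is specified with the anchor.

The edge $e_g$ and the paths into its relay state form a cluster. Its weight $C_g$ is bounded independently of $\ell$, and we write $Y^i_j(g)$ for its means.

The owner samples $e_g$ at rate $C_g\omega_g$, and each other task at rate $\theta C_g\omega_g$. All tasks sample all other circuit edges at rate $\kappa$.

In the reader's coordinate, the relay state has potential $y^0_g$, and an interior path state at distance $d$ from it has potential $\gamma^dy^0_g$. The initial means are then $y_g^0+O(\gamma^\ell)$ in that coordinate and $O(\gamma^\ell)$ in the others. They agree across tables up to $o(1)$.

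The anchor will guarantee the following condition, where $\bar L/L$ depends only on $\gamma$.

> **(A)** Every entry of every decoy has absolute value at most $\bar L$. If $x$ is a decoy for $l$, then $\max_jX^l_j(x)\ge L/2$, while $X^i_j(x)\le-L/2$ whenever $i\ne l$ or $j=l$.

Let $y_g$ denote the mean in the owner's table and the reader's coordinate.

**Lemma 5.** *Let $\theta=\delta/10$, let $L$ be large given $\theta$, and let $\ell$ be large given $L$. Let $t_*\to0$ with $\kappa t_*\to\infty$. Suppose that $X$ is bounded on $[0,T]$ independently of $\kappa$, and that (A) holds on $[t_*,T]$. For large $\kappa$, on $[t_*,T]$:*

*(a) all means have absolute value at most $\bar L+1$;*

*(b) the signals $y_g$ form a $\delta$-run;*

*(c) in the reader's coordinate, the mean of every non-owner table is at most $\min(y_g,y_g(t_*))+o(1)$.*

*Proof.* By Lemma 4, the means move by $o(1)$ before $t_*$. Afterwards $X_j(e_g)=Y_j(g)+o(1)$, and an option $o$ with input $g'$ satisfies

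$$X_j(o)=r(o)+\gamma^\ell Y_j(g')+o(1).\tag{6}$$

For an option without input, the middle term is absent. We argue up to the first time at which (a) could fail.

**Step 1: selections.** For large $\ell$, all option entries lie in $[-1,1/\gamma+1]$. By (A), the GPI action of a non-owner at $s_g$ is its own decoy. The GPI action of the owner is an option, and so is the greedy action of every table.

**Step 2: the means.** The only outside edges that target the cluster of $g$ are relay edges, and they target edges of depth $\ell$. Hence (5) gives

$$\dot Y_j(g)=\omega_g\sum_i\theta_i\big(\gamma X_j(\text{target})-Y_j(g)\big)+O(\gamma^\ell\bar L)+o(1).\tag{7}$$

The sum is over the tasks that currently update table $j$ at $e_g$, each with its corresponding target. Here $\theta_i=1$ for the owner and $\theta_i=\theta$ otherwise, and the implied constant does not depend on $\ell$. The total weight is at least $\theta$ and the targets are bounded by $\bar L$. For large $\ell$ the drift therefore points inward at $\pm(\bar L+1)$, which proves (a).

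**Step 3: the owner's table.** In the reader's coordinate, $\gamma X_j(o)=\mathrm{out}(o)+O(\gamma^\ell\bar L)+o(1)$. All targets of the owner's table are options, so $y_g$ stays in $[-\delta,1+\delta]$. Its updates as a prior have total weight at most $2\theta$. By (7),

$$|\dot y_g/\omega_g-(\mathrm{out}(o)-y_g)|\le\delta,$$

where $o$ is the owner's GPI action. In particular, $\dot y_g\ge-2\omega_g$.

**Step 4: the other tables.** Let $Y$ be the mean of a non-owner table in the reader's coordinate. Its GPI update has weight $\theta$ and discounted target at most $-\gamma L/2$. Its updates as a prior have total weight at most $2$ and discounted targets at most $2$. If $\theta\gamma L\ge30$, then (7) gives $\dot Y\le-3\omega_g$ whenever $Y\ge-2$. Since $Y(t_*)=y_g(t_*)+o(1)$, this proves (c).

**Step 5: scores.** By (6) and (c), the largest entry of an option in the owner's coordinate is $\gamma^\ell$ times its score, up to $o(1)$. The owner's GPI action therefore has score within $\delta$ of the best. Together with Step 3, this proves (b). ∎

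The entry $X_g$ of Lemma 3 is the entry of $e_g$ in the owner's table and the reader's coordinate, after the potential is removed. It remains to establish boundedness, condition (A) and property (ii)(b).

### B.4 The Anchor for $\eta>0$

Take the graph (2), but make $\mathsf Z$ a terminal edge. Give $a_1$ the reward $(L,-L)$ and $a_2$ the reward $(-L,L)$. Add $K$ new states, each with a single edge into $v$. A decoy for $l$ leads to $z$, with reward $0$ for task $l$ and $-3L$ for the other task. Put $\bar L=5L$ and

$$\Gamma=(\eta\gamma)^3-(\eta\gamma)^4>0,\qquad\nu=\Gamma\gamma^4/4 .$$

Both tasks sample $p$ at rate $K$, $\mathsf Z$ at rate $\nu K$, $a_1$ and $a_2$ at rate $R\kappa$, and the remaining anchor edges at rate $\kappa$. We choose $K$ large, then $R$, then $\kappa$. Set $t_0=1/(R\kappa)$ and $t_*=\kappa^{-1/2}$.

We *normalize* anchor entries by dividing $X^i_j$ by $L$ if $i=j$ and by $-L$ otherwise. In table $j$, the edge $a_j$ then has reward $1$ in both coordinates.

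By Grönwall's inequality, all entries are bounded on $[0,t_0]$ by a constant $B_0$ independent of $R$ and $\kappa$. We argue up to the first time that $\|X\|$ reaches a larger constant $B$, which is fixed in Step 4.

**Step 1: the choice at $v$.** In a given table, $a_1$ and $a_2$ have the same rate $k(t)\ge R\kappa$ and the same target edge. Their normalized difference $D=X_j(a_j)-X_j(a_{3-j})$ therefore obeys

$$\dot D=k(t)(2-D)+O(\kappa KB).$$

For large $R$, we have $D\ge1$ from $t_0$ on, in both tables and both coordinates. Thus every update of table $j$ selects $a_j$ at $v$. From $t_0$ on, the decoys and all anchor edges except $p$ form a cluster with root $\mathsf Z$. Let $Y$ be any of its four normalized means.

**Step 2: the initial mean.** Since $a_1$ and $a_2$ have equal depth, the sum $\sum_x(\eta\gamma)^{|x|}X(x)$ has derivative $\sum_x(\eta\gamma)^{|x|}f_x$ even before $t_0$. It is therefore $o(1)$ on $[0,t_*]$. Each of the $K$ added edges has depth $2$ and normalized $\bar Q=\gamma$. Hence, on $[t_0,t_*]$,

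$$C=K\eta^2\gamma^4+O(1),\qquad CY=-K\eta^2\gamma^3+O(1),\qquad Y=-1/\gamma+O(1/K).$$

**Step 3: the mean stays near $-1/\gamma$.** Suppose that $|Y+1/\gamma|\le1/10$ for all four means on $[t_*,T]$. By Lemma 4, in normalized terms,

$$X(a)=\gamma+\gamma^2Y+o(1),\qquad X(b)=\gamma^3Y+o(1),\qquad X(\mathsf Z)=Y+o(1).$$

A decoy has value $r+\gamma X(\mathsf Z)+o(1)$, so (A) holds and Lemma 5 applies. At $s$, each GPI action is $b$ and each greedy action is $a$. At $z$, the prior of each task is the other table, so $\mathsf Z$ is updated at rate $2\nu K$.

The mean target of $p$ is $\gamma X(b)$ or $\gamma(X(a)+X(b))/2$, depending on the prior. Both are below $-\gamma^3/3$. After time $O(1/K)$, the normalized entries of $p$ are therefore negative and bounded away from zero. From then on the prior at $s_0$ is also the other table, and both targets of $p$ are active.

By (5), $\dot Y=O(1)$ uniformly in $K$. So $Y$ moves by $O(K^{-1/2})$ on $[t_*,t_*+K^{-1/2}]$, and afterwards

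$$X(p)=\gamma(X(a)+X(b))/2+O(1/K).$$

The edges $a$ and $b$ have depths $2$ and $3$. The terms that relay edges contribute to decoys are bounded independently of $K$, by Lemma 5(a). Thus (5) becomes

$$
\begin{aligned}
\frac CK\dot Y&=-2\nu Y-\frac{\Gamma\gamma}2\big(\gamma+(\gamma^2-\gamma^3)Y\big)+O(1/K)\\
&=-\frac{\Gamma\gamma^3}{2}\,(Y+1/\gamma)+O(1/K).
\end{aligned}
$$

For large $K$, no mean can reach the boundary of its band.

**Step 4: boundedness.** By (5), each entry in a cluster is bounded in terms of $B_0$ and the bounds on the means, up to $o(1)$. The remaining entries belong to $p$ and to terminal options, and they follow bounded targets. These bounds do not depend on $B$, $R$ or $\kappa$. Choose $B$ larger than all of them. It is then never reached.

Finally, each task selects $b$ at $s$ forever, although $Q^i_*(a)-Q^i_*(b)=\gamma L$. Also $X^i_i(\mathsf Z)\le-L/2$, whereas $Q_*^i(\mathsf Z)=0$. This proves Lemma 3 for $\eta>0$.

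### B.5 The Anchor for $\eta=0$ and $\gamma>1/2$

Here no term acts on target edges, and the underestimation is maintained by a clock in the circuit. A *victim* task $i$ chooses between a good and a bad self-loop. A *helper* task $h$ briefly refreshes a *lure* table $j$ at each clock pulse. Between pulses, table $j$ forgets the value of the good loop and remembers that of the bad one. The victim therefore takes the bad loop almost always.

Put $H=1/(1-\gamma)>2$. Choose $\zeta\in(0,1/4)$ with $\gamma(1+\zeta)<1-\zeta$. Let $\chi\le\delta/2$ be small in terms of $\gamma$, as required in Step 5. Add the network of Lemma 2(b) to the given network, and then decrease $\delta$ if necessary. Define $\Lambda,\Lambda_0,W$ by

$$L=\gamma^2\Lambda(H-2)/2,\qquad\Lambda_0=\gamma^2\Lambda(H+2)/2,\qquad W=H(\Lambda_0+\Lambda).$$

In this subsection $K=\kappa^{1/5}$, $t_0=K^{-9/2}$ and $t_*=K^{-7/2}$.

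For each ordering $(i,j,h)$ of the three tasks, create a *module* with states $z,s,v$ and the edges below. Triples are listed in the order $(i,j,h)$.

| edge | transition | reward | rates |
|---|---|---|---|
| $\mathsf Z$ | $z\to s$ | $(0,0,0)$ | $(K^{-1},K^{-2},K^4)$ |
| $\mathsf G$ | $s\to s$ | $(0,0,-W)$ | $(K^{-1},K,K^3)$ |
| $\mathsf B$ | $s\to s$ | $(-\Lambda,-W,-W)$ | $(K^{-1},K^{-1},K)$ |
| $\mathsf E$ | $s\to v$ | $(-2\Lambda,-W,\gamma^\ell/2)$ | all $\kappa$ |
| $\mathsf P$ | $s\to$ circuit | $(-2\Lambda-1,-W-1,0)$ | all $\kappa$ |
| $\mathsf D$ | $s\to z$ of module $(j,i,h)$ | $(-W,\Lambda_0,-W)$ | all $\kappa$ |

The state $v$ has two terminal edges, with rewards $(0,0,-1)$ and $(-1,-1,0)$ and rates $\kappa$. The edge $\mathsf P$ begins a path of $\ell$ edges, with rates $\kappa$, to the relay state of the pulse gate with owner $j$ and reader $h$. This path joins that gate's cluster and, since $\eta=0$, does not affect its mean. The potentials are

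$$\Psi(s)=(-H\Lambda,-L,-1),\qquad\Psi(z)=(-\gamma H\Lambda,0,-\gamma^2/4).$$

A decoy for $l$ leads to the state $z$ of a module with victim $l$. Its reward is $\Lambda_0$ for task $l$ and $-W$ for the others. In particular, $\mathsf D$ is a decoy for $j$.

For large $L$ the largest reward is $\Lambda_0$, so all entries are at most $H\Lambda_0+o(1)$. An entry whose reward is at most $-W$ therefore has target strictly below $-H\Lambda$, and $H\Lambda\ge L$. All entries are bounded in absolute value by $\bar L=2HW$, and $\bar L/L$ depends only on $\gamma$. We take $\ell$ so large that $\gamma^\ell\bar L\le\gamma/10$.

**Step 1: start-up.** From $t_0$ on, tables $i$ and $j$ use the first edge at $v$, and table $h$ uses the second. Up to $o(1)$,

$$X_i(\mathsf E)=X_j(\mathsf E)=r(\mathsf E)-(0,0,\gamma),\qquad X_h(\mathsf E)=r(\mathsf E)-(\gamma,\gamma,0).$$

Every table is within $\gamma/8$ of $r(\mathsf P)$ on $\mathsf P$. Consequently, tables $i$ and $j$ never use $\mathsf P$ as a target, while table $h$ always uses $\mathsf E$ or $\mathsf P$.

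Consider coordinate $h$ at $\mathsf Z$. At $t_0$ all three entries equal $-\gamma^2/4+O(K^{-1/2})$. The targets of tables $i$ and $j$ are at most $-\gamma^2/2$. The target of table $h$ is at least $-\gamma^2/8$, and its rate is at least $K^4$. Hence $c_h(z)=h$ forever after time $O(K^{-9/2})$.

It follows that the entries of tables $i$ and $j$ at $\mathsf Z$ move by $o(1)$ before $t_*$. So do all entries at $\mathsf G$ and $\mathsf B$. From $t_*$ on,

$$|X^i_h(\mathsf Z)+2\gamma\Lambda|\le2.\tag{8}$$

**Step 2: the slow entries imply (A).** The following inequalities hold strictly at $t_*$:

$$
\begin{gathered}
|X^i_i(\mathsf Z)+\gamma H\Lambda|\le\zeta L,\qquad X^i_j(\mathsf Z)\le-\gamma H\Lambda+\zeta L,\\
X_i^i(\mathsf G)\le-2\gamma\Lambda,\qquad X^i_i(\mathsf B)\le-2\gamma\Lambda .
\end{gathered}\tag{9}
$$

Suppose they hold in all modules on $[t_*,T]$. A decoy has value $r+\gamma X(\mathsf Z)+o(1)$, because its rate is at least $K^5$ and its target has speed $O(K^4)$.

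By (8) and (9), the victim's coordinate of a decoy lies in $[(1-\zeta)L,(1+\zeta)L]$ in the helper's table. It lies in $[-(1+\zeta)L,-(1-\zeta)L]$ in the victim's table, and is at most $-(1-\zeta)L$ in the lure table. The other coordinates are at most $-H\Lambda$. Thus (A) holds, and Lemma 5 applies on $[t_*,T]$.

**Step 3: selections of $j$ and $h$ at $s$.** In coordinate $j$, the entries of $\mathsf B,\mathsf E,\mathsf P$ are at most $-L+o(1)$. Those of $\mathsf G$ are at most $\gamma(1+\zeta)L+o(1)$. Hence $X_h^j(\mathsf D)$ is the largest entry, so $b_j(s)=\mathsf D$ and $c_j(s)=h$.

In table $j$ and coordinate $j$, every target of $\mathsf G$ is at least $\gamma X^j_j(\mathsf D)-o(1)$. After time $K^{-1/2}$ we therefore have

$$X^j_j(\mathsf G)\ge-\gamma(1+\zeta)L-o(1)>-(1-\zeta)L,$$

and the greedy action of table $j$ is $\mathsf G$.

In coordinate $h$, we have $X^h_h(\mathsf E)=\gamma^\ell/2+o(1)$ and $X^h_j(\mathsf P)=\gamma^\ell y+o(1)$, where $y$ is the pulse signal. By Lemma 5(c), every other entry at $s$ is at most $\gamma^\ell\delta+o(1)$. Hence $c_h(s)\ne i$. The indicator $I(t)$ of the event $c_h(s)=j$ equals $1$ when $y\ge3/4$ and $0$ when $y\le1/4$. Since $y$ starts near $0$ and has bounded speed, $I=0$ until the greedy action of table $j$ has become $\mathsf G$.

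**Step 4: table $j$ remembers the bad loop.** Let $p=X^i_j(\mathsf G)$ and $q=X^i_j(\mathsf B)$. By Step 3,

$$
\begin{aligned}
\dot p&=K\big(\gamma X^i_j(\mathsf D)-p\big)-IK^3(1-\gamma)p+O(1/K),\\
\dot q&=IK(-\Lambda+\gamma p-q)+O(1/K).
\end{aligned}
$$

Put $w=q+\Lambda+\gamma p/((1-\gamma)K^2-1)$. Substitution gives

$$\dot w=-IKw+O(1/K).$$

Every interval of length $T_0$ contains a unit interval on which $I=1$. Therefore $w=o(1)$, and so $q=-\Lambda+o(1)$, from $t_*+T_0$ on.

When $I=0$, the entry $p$ falls below $-\gamma H\Lambda+o(1)$ within time $K^{-1/2}$. Apart from $p$ and $q$, every entry at $s$ in coordinate $i$ is at most $-2\gamma\Lambda+o(1)$. For the loops in table $i$ this is (9), and for those in table $h$ it follows from the targets found in Step 1.

Since $2\gamma>1$, the entry $q$ is the largest whenever $p$ is low. Hence $b_i(s)=\mathsf B$ outside an exceptional set $\mathcal N$. This set consists of $[t_*,t_*+T_0]$ and the pulse windows, each extended by $K^{-1/2}$. It occupies at most a fraction $2\chi$ of every later interval of length $T_0$.

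**Step 5: the inequalities (9) persist.** Table $i$ is not the prior of $j$ or $h$ at $s$, and it is not the prior of $h$ at $z$. The updates caused by task $j$ at $\mathsf Z$ have rate at most $K^{-2}$. In table $i$ and coordinate $i$, therefore,

$$
\begin{aligned}
K\dot X(\mathsf B)&=-\Lambda-(1-\gamma)X(\mathsf B)+O(\Lambda)\mathbf 1_{\mathcal N}+o(1),\\
K\dot X(x)&=\gamma X(\mathsf B)-X(x)+O(\Lambda)\mathbf 1_{\mathcal N}+o(1),\qquad x\in\{\mathsf G,\mathsf Z\}.
\end{aligned}
$$

The implied constants depend only on $\gamma$. These equations average over times of order $K\gg T_0$, so $\mathbf 1_{\mathcal N}$ contributes $O(\chi\Lambda)+o(1)$. Using the initial values, and up to this error,

$$X(\mathsf B)=-H\Lambda,\qquad X(\mathsf Z)=-\gamma H\Lambda,\qquad X(\mathsf G)\le-\gamma H\Lambda .$$

By (8) and (9), $c_i(z)=h$. Table $j$ is thus updated at $\mathsf Z$ only with the target $\mathsf D$, and $X^i_j(\mathsf Z)\le-\gamma H\Lambda+o(1)$.

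Since $H>2$ and $L/\Lambda$ depends only on $\gamma$, a sufficiently small $\chi$ makes every inequality in (9) hold with a fixed margin on $[t_*,T]$. By continuity, (9) holds for all $t\ge t_*$, and so does (A).

Every task is the victim of some module. There it selects $\mathsf B$ for an asymptotic fraction at least $1-2\chi$ of the time, although $Q^i_*(\mathsf G)-Q_*^i(\mathsf B)=\Lambda$. Moreover $X^i_i(\mathsf G)\le-2\gamma\Lambda$, whereas $Q^i_*(\mathsf G)\ge0$. This completes the proof of Lemma 3. ∎

**Remark 2 (A common action set).** After removing the potentials, pad each state with terminal actions whose rewards lie strictly below the common lower bound on all entries. Sample these actions much faster than every other edge. Their entries then drop out of all maximizations before any other entry has moved by $\sigma/2$. From that time on, the original entries form a $\sigma$-solution of the unpadded instance. Lemma 3 and Theorem 1 therefore hold with the same action set at every state.
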